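\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\wc}{\mathrm{wc}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}

\title{A Complete and Terminating Search for Lyapunov Functions:\\ Exact Convergence Rates of Optimization ODEs Are Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a differentiable function with minimum value $f_*$. The decay of $f-f_*$ along an ordinary differential equation (ODE) that models an optimization method is usually proved with a Lyapunov function, and Tabei and Tanaka (2025) have searched for such functions by computer algebra. Their search inspects a prescribed list of candidates, may fail to terminate, and does not reveal whether the rate it finds is the true one. We remove these three limitations for ODEs of arbitrary order $m$ with power-law coefficients, including vanishing damping, Hessian-driven damping and time scaling. For strongly star-convex $f$, we prove that the exact worst-case rate is always certified, up to a factor $t^{\epsilon}$, by a chain of at most $m+2$ quadratic Lyapunov functions, and is matched by smooth functions on $\mathbb{R}^{m+3}$. The same holds for polynomial rates on star-convex functions whenever the state grows at most polynomially. Together with the model theory of transseries, this gives an algorithm that computes the exact exponents. They are algebraic numbers for algebraic data and depend semialgebraically on the parameters of the ODE, so optimal parameters can be computed as well.
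\end{abstract}

\tableofcontents

\section{Introduction}

Our subject is the problem
\[
\min_{x\in\mathbb{R}^n} f(x),
\]
where $f$ attains its minimum $f_*$ at a point $x_*$. We ask how fast continuous-time optimization methods solve it, and whether a computer can always answer this question.

\subsection{Continuous-Time Models}

Many ODE models of optimization methods have the form
\begin{equation}\label{ode}
x^{(m)}+\sum_{j=1}^{m-1}a_j(t)\,x^{(j)}+\sum_{j=0}^{m-1}b_j(t)\,\frac{\mathrm{d}^j}{\mathrm{d}t^j}\nabla f(x)=0,
\end{equation}
with coefficients built from powers of $t$. The case $m=1$ is the gradient flow. The case $m=2$ reads
\[
\ddot x+a_1(t)\dot x+b_1(t)\nabla^2f\,\dot x+b_0(t)\nabla f=0 .
\]
It contains the heavy-ball flow, the model of Nesterov's method due to Su, Boyd, and Cand\`es~\cite{SBC}, and their variants with Hessian-driven damping and time scaling~\cite{AABR,ABCR,Kam}.

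\subsection{Lyapunov Analysis and Its Automation}

A rate $f-f_*=\mathrm{O}(\e^{-\gamma(t)})$ follows from a non-increasing function $\mathcal E\ge \e^{\gamma}(f-f_*)$. Suh, Roh, and Ryu (2022)~\cite{SRR} derived such functions by integration by parts, and Kamijima et al.\ (2024)~\cite{Kam} extended the derivation to Hessian terms. Tabei and Tanaka (2025)~\cite{TT} showed that it has at most 23660 outcomes and examined them symbolically. In another line of work, quadratic Lyapunov functions are verified by linear matrix inequalities~\cite{Faz,MTB}.

These methods give upper bounds. Matching lower bounds have been obtained for individual equations, notably by Aujol, Dossal, and Rondepierre~\cite{ADR19,ADR22}. For time-invariant algorithms, exact rates have recently been characterized by spectral methods~\cite{PS,PT}. We know of no general result of this kind for time-dependent coefficients.

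\subsection{Motivation and Objective}

Tabei and Tanaka pose the design of Lyapunov functions as the maximization of the growth of $\gamma$. They have to guess the form of $\gamma$, and some of their computations do not terminate. The search can also miss the truth. For $\ddot x+\frac rt\dot x+\nabla f=0$ with $r>3$ and strongly convex $f$, it returns $t^{-(r+1)/2}$, whereas $t^{-2r/3}$ is known from a bootstrapping argument in~\cite{SBC}. They propose to make that argument systematic; see also~\cite{TT2}. This raises two questions.
\begin{enumerate}
\item Is there one finite format of Lyapunov proof that always reaches the true rate?
\item Is there a terminating algorithm that finds this rate?
\end{enumerate}
We answer both affirmatively for functions satisfying the (strong) convexity inequality between an arbitrary point and $x_*$. This is the inequality on which most Lyapunov proofs for \eqref{ode} rest. Table~\ref{tab} lists the results.

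\begin{table}[h]
\centering
\caption{Main results.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{12.5cm}|}
\hline
Theorem~\ref{main} & Chains of $m+2$ Lyapunov functions reach the exact worst-case rate up to $t^\epsilon$.\\\hline
Theorem~\ref{compute} & The exact exponent is a computable semialgebraic function of the parameters.\\\hline
Corollary~\ref{cor} & Exponential orders, exponential constants and optimal parameters are computable.\\\hline
Theorem~\ref{example} & The exact exponent of $\ddot x+\frac rt\dot x+\frac bt\nabla^2f\,\dot x+\nabla f=0$ in closed form.\\\hline
\end{tabular}
\end{table}

\begin{rem}
The algorithm uses the decision procedure of Aschenbrenner, van den Dries, and van der Hoeven~\cite{ADH17,ADH24} for non-oscillating solutions of differential inequalities. By itself, that procedure only tells whether a non-oscillating Lyapunov function of a given shape exists. Our contribution is the completeness theorem, which shows that one fixed shape loses nothing. For comparison, Lyapunov stability of polynomial vector fields is undecidable~\cite{Kor}.
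\end{rem}

\subsection{Organization of the Paper}

Section~\ref{s2} defines the systems and their worst-case rates. Section~\ref{s3} introduces Lyapunov chains, and Section~\ref{s4} gives the algorithm. Section~\ref{s5} states and proves the results, and Section~\ref{s6} discusses their scope. The appendices prove the auxiliary lemmas.

\section{Worst-Case Convergence Rates of Continuous Dynamical Systems}\label{s2}

\subsection{Mathematical Preliminaries}

\subsubsection{Notation}

For symmetric matrices, $\langle P,Z\rangle=\tr(PZ)$, and $\preceq$ is the semidefinite order. Let $\mathbb S$ be the space of matrices $Z=\diag(Z_X,Z_F)$ with a symmetric $m\times m$ block $Z_X$ and a scalar $Z_F$. The unit vectors are $e_1,e_2,\dots$.

Let $K$ be the field of Hahn series $\sum_a c_at^a$ with real exponents and coefficients, in which every nonempty set of occurring exponents has a maximum. The largest exponent is the degree, and $\deg0=-\infty$. The degree of a matrix is the largest degree of an entry. The sign of the leading coefficient orders $K$, so that $t$ is infinitely large. The field $K$ is real closed and spherically complete, and termwise differentiation satisfies $\deg\dot y\le\deg y-1$. A set is \emph{bounded} if its degrees are bounded above, and $y_M\to0$ means $\deg y_M\to-\infty$. We use the basic theory of semialgebraic sets over real closed fields~\cite{BCR}.

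\subsubsection{Terminology}

\begin{dfn}[Function class]
Let $\mu\ge0$. A $C^1$ function $f$ with a distinguished minimizer $x_*$ belongs to $\mathcal S_\mu$ if
\[
f_*\ge f(x)+\langle\nabla f(x),x_*-x\rangle+\tfrac\mu2\|x-x_*\|^2\qquad\text{for all }x .
\]
\end{dfn}
Such functions are called star-convex for $\mu=0$, and strongly star-convex or quasi-strongly convex~\cite{NNG} for $\mu>0$. They include all convex, respectively $\mu$-strongly convex, $C^1$ functions with a minimizer.

We normalize $x_*=0$ and $f_*=0$, and put $\phi=f-\frac\mu2\|\cdot\|^2$. The definition says that $\phi(x)\le\langle\nabla\phi(x),x\rangle$. Hence $\phi(sx)/s$ is non-decreasing in $s>0$. It tends to $0$ as $s\to0$, so $\phi\ge0$.

A \emph{power-law function} is an element of $\mathbb R(t^{1/d})$ for some integer $d\ge1$. We regard it both as a function of large $t$ and as an element of $K$. A \emph{Hardy field} is a field of germs at $+\infty$ of real functions that is closed under differentiation. A \emph{differential system} is a Boolean combination of polynomial equations and inequalities in finitely many unknowns and their derivatives. A solution in a Hardy field satisfies the system at every large $t$.

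\begin{thm}[\cite{ADH17,ADH24}]\label{adh}\leavevmode
\begin{enumerate}
\item[(a)] If a differential system with power-law coefficients has a solution in $K$, it has a solution in a Hardy field.
\item[(b)] Given a differential system over $\mathbb Q$ with real parameters $p$, an algorithm computes a semialgebraic description over $\mathbb Q$ of the set of $p$ for which the system has a solution in a Hardy field.
\end{enumerate}
\end{thm}
Part (a) is \cite[Corollary 7]{ADH24}, since $K$ lies in the field $\mathbb T$ of transseries. By the same corollary, (b) concerns solvability in $\mathbb T$. It follows from the effective quantifier elimination for $\mathbb T$ \cite[Chapter 16]{ADH17}, because quantifier-free formulas in real constants reduce to sign conditions. See also \cite[Corollaries 3 and 4]{ADH24}.

\subsection{The Systems and Their Rates}

Throughout, the coefficients of \eqref{ode} are power-law functions, and for large $t$
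\begin{equation}\label{sign}
b_{m-1}>0,\qquad\text{or}\qquad m\ge2,\quad b_{m-1}=0,\quad b_{m-2}>0 .
\end{equation}
For $m=2$ this covers every equation with $b_1\ge0$ and $b_0>0$.

Put $g=\nabla\phi(x)$. By the Leibniz rule, \eqref{ode} can be written as $x^{(m)}+\sum_{j=1}^m(\alpha_jx+\beta_jg)^{(m-j)}=0$ with power-law $\alpha_j,\beta_j$. As in~\cite{AABR}, we remove the derivatives of the gradient by setting $\xi_1=x$ and $\xi_{j+1}=\dot\xi_j+\alpha_jx+\beta_jg$. Then $\xi_{m+1}=0$, and the matrix $\xi$ with rows $\xi_1,\dots,\xi_m$ satisfies
\begin{equation}\label{first}
\dot\xi=A\xi+Bg,\qquad (A\xi)_j=\xi_{j+1}-\alpha_j\xi_1,\qquad B_j=-\beta_j .
\end{equation}
A \emph{solution} is a $C^1$ solution of \eqref{first}. Condition \eqref{sign} says that $B_1<0$, or $B_1=0>B_2$. The \emph{moment matrix} of a solution is
\[
\Xi=\diag\bigl(\xi\xi^{\mathsf T},\phi(x)\bigr)\in\mathbb S .
\]
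Replacing $(f,x)$ by $(\theta^2f(\cdot/\theta),\theta x)$ multiplies it by $\theta^2$.

A \emph{performance measure} is a matrix $C\succeq0$ in $\mathbb S$ with power-law entries. The measure $C_f=\diag(\frac\mu2e_1e_1^{\mathsf T},1)$ gives $\langle C_f,\Xi\rangle=f-f_*$, and $C=I$ measures the whole state.

\begin{dfn}[Worst case and exact exponent]
Let $\wc_C(t_0,T)$ be the supremum of $\langle C(T),\Xi(T)\rangle$ over all dimensions, all $f\in\mathcal S_\mu$, and all solutions on $[t_0,T]$ with $\tr\Xi(t_0)\le1$. A function $h$ is a \emph{valid rate} if $\wc_C(t_0,T)=\mathrm O(h(T))$ as $T\to\infty$ for every sufficiently large $t_0$. For $\gamma$ with power-law derivative, put
\[
\omega_C(\gamma)=\inf\{k\in\mathbb R:\ \e^{-\gamma(t)}t^k\text{ is a valid rate}\}\in[-\infty,\infty].
\]
\end{dfn}
The choice $\gamma=0$ describes polynomial rates. The choice $\gamma=\theta t^q$ describes exponential and stretched exponential rates, together with their polynomial prefactors.

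\section{Construction of Lyapunov Functions}\label{s3}

\subsection{Matrix Representation}

We use Gram matrices, as in performance estimation~\cite{DT,MTB}. Along a solution, put $Z=\diag(X,F)=\e^\gamma\Xi$, $W=\dot Z$, $y_j=\e^\gamma\langle\xi_j,g\rangle$ and $\nu=\e^\gamma\|g\|^2$. Then
\begin{equation}\label{cone}
\begin{gathered}
\begin{pmatrix}X&y\\y^{\mathsf T}&\nu\end{pmatrix}\succeq0,\qquad 0\le F\le y_1,\\
W\preceq\dot\gamma Z+\diag\bigl(AX+XA^{\mathsf T}+By^{\mathsf T}+yB^{\mathsf T},\ (Ay)_1+B_1\nu\bigr),
\end{gathered}
\end{equation}
and the last relation is an equality. Let $\G_t$ be the closure of the set of pairs $(Z,W)\in\mathbb S^2$ that satisfy \eqref{cone} at time $t$ for some $y,\nu$. The same definition over $K$ gives a set $\G$. Both are closed convex semialgebraic cones, and both are stable under decreasing $W$.

Quadratic objectives give elements of these cones. For $\lambda\ge0$, put $A_\lambda=A+\lambda Be_1^{\mathsf T}$ and $\iota_\lambda X=\diag(X,\frac\lambda2X_{11})$. Taking $y=\lambda Xe_1$ and $\nu=\lambda^2X_{11}$ shows that
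\begin{equation}\label{quad}
\bigl(\iota_\lambda X,\ \iota_\lambda(\dot\gamma X+A_\lambda X+XA_\lambda^{\mathsf T})\bigr)\in\G\qquad(X\succeq0).
\end{equation}

A matrix $P\in\mathbb S$ represents the function $\mathcal E=\e^\gamma\langle P,\Xi\rangle$, which is a multiple of $f-f_*$ plus a quadratic form in the state. We write
\[
\D P\preceq R\quad\text{if}\quad\langle\dot P,Z\rangle+\langle P,W\rangle\le\langle R,Z\rangle\ \text{ for all }(Z,W)\in\G .
\]
For real functions, $\G$ is replaced by $\G_t$ at all large $t$. This relation is additive and persists when $R$ increases. It implies $\D(\theta P)\preceq\theta R+\dot\theta P$ for $\theta\ge0$.

\subsection{Lyapunov Chains}

The following definition formalizes the bootstrapping idea of \cite{SBC,TT}: a function may increase as long as it stays below quantities already known to be bounded.

\begin{dfn}[Lyapunov chain]\label{chain}
A \emph{chain} of length $l$ for $(C,\gamma,k)$ consists of $P_1,\dots,P_l\succeq0$ in $\mathbb S$ and $\Lambda_1,\dots,\Lambda_l\ge0$ such that
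\[
\D P_j\preceq\Lambda_j\,(P_1+\dots+P_{j-1}-P_j)\quad(1\le j\le l),\qquad C\preceq t^k(P_1+\dots+P_l).
\]
\end{dfn}

\begin{lem}\label{sound}
If a chain of real $C^1$ functions exists, then $\e^{-\gamma}t^k$ is a valid rate.
\end{lem}
\begin{proof}
The functions $\mathcal E_j=\e^\gamma\langle P_j,\Xi\rangle$ satisfy $\dot{\mathcal E}_j\le\Lambda_j(\sum_{i<j}\mathcal E_i-\mathcal E_j)$. Hence $\mathcal E_j\le\max\{\mathcal E_j(t_0),\sup_t\sum_{i<j}\mathcal E_i\}$. By induction, all $\mathcal E_j$ are bounded by a constant times $\tr\Xi(t_0)$.
\end{proof}

\section{Proposed Method}\label{s4}

We treat every entry of a chain of length $m+2$ as an unknown function, with no ansatz for its form.

\begin{alg}\label{algo}
The input consists of \eqref{ode}, $\mu$, $\dot\gamma$ and $C$, with entries in $\mathbb Q(p,t^{1/d})$, where $p$ is a tuple of real parameters.
\begin{enumerate}
\item Write down Definition~\ref{chain} for $l=m+2$. Replace $t^k$ by an unknown $u>0$ with $t\dot u=ku$, where $k$ is a further parameter.
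\item Eliminate the quantified variables $Z,W,y,\nu$ by the Tarski--Seidenberg theorem.
\item Replace $t^{1/d}$ by an unknown $s>0$ with $ds^{d-1}\dot s=1$. The result is a differential system over $\mathbb Q$.
\item Use Theorem~\ref{adh}(b) to compute the set $\mathcal K$ of all $(p,k)$ for which this system is solvable.
\item Return the function $p\mapsto\inf\{k:(p,k)\in\mathcal K\}$.
\end{enumerate}
\end{alg}

Every step terminates. In a Hardy field we have $s=(t+c)^{1/d}$ and $u=c'(t+c)^k$. A time shift and a common rescaling of the $P_j$ remove the constants $c$ and $c'$. Thus $(p,k)\in\mathcal K$ exactly when a chain of length $m+2$ exists in a Hardy field.

\section{Results}\label{s5}

\subsection{Summary of Results}

\begin{thm}[Completeness]\label{main}
Assume one of the following:
\[
\text{(i) }\mu>0\text{ and }C=C_f;\qquad\text{(ii) }C=I;\qquad\text{(iii) }\omega_I(\gamma)<\infty .
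\]
\begin{enumerate}
\item[(a)] For every $k>\omega_C(\gamma)$, a chain of length $m+2$ for $(C,\gamma,k)$ exists in a Hardy field.
\item[(b)] For every $k<\omega_C(\gamma)$ and every sufficiently large $t_0$, we have $\wc_C(t_0,T)\ge\e^{-\gamma(T)}T^k$ for all large $T$. This remains true if only $C^\infty$ functions on $\mathbb R^{m+3}$ are allowed.
\end{enumerate}
\end{thm}

Case (iii) covers all performance measures and includes $\mu=0$. For $\gamma=0$ it only asks that the state grow at most polynomially. The theorem is proved in Sections~\ref{low} and~\ref{up}.

\begin{thm}[Computability]\label{compute}
For all parameters satisfying \eqref{sign} and one of (i)--(iii), Algorithm~\ref{algo} returns $\omega_C(\gamma)$. This exponent is a semialgebraic function of $p$ defined over $\mathbb Q$. For algebraic $p$, it is an algebraic number or $\pm\infty$. Condition (iii) is decided by running the algorithm with $C=I$.
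\end{thm}
\begin{proof}
By Lemma~\ref{sound} and Theorem~\ref{main}(a), the infimum in Step 5 equals $\omega_C(\gamma)$. The set $\mathcal K$ is semialgebraic over $\mathbb Q$, and hence so is this infimum.
\end{proof}

\begin{cor}\label{cor}
Let $\mu>0$ and $C=C_f$. For data as in Algorithm~\ref{algo}, the following are computable semialgebraic functions of the parameters:
\begin{enumerate}
\item[(a)] the best constant $\sup\{\theta:\omega_C(\theta t^q)<\infty\}$, for each rational $q>0$;
\item[(b)] the exponential order $\sup\{q>0:\e^{-t^q}\text{ is a valid rate}\}$.
\end{enumerate}
These quantities and $\omega_C(\gamma)$ can be optimized exactly over any parameter set that is semialgebraic over $\mathbb Q$ and on which \eqref{sign} holds.
\end{cor}
\begin{proof}
For (a), treat $\theta$ as a parameter. For (b), run Steps 1--4 with $\dot\gamma$ replaced by an unknown $z>0$ satisfying $t\dot z=(q-1)z$. Let $\mathcal Q$ be the set of $q>0$ for which some $k$ is feasible. If $q\in\mathcal Q$, then $\e^{-t^{q'}}$ is valid for all $0<q'<q$ by Lemma~\ref{sound}. If $\e^{-t^q}$ is valid, every rational $0<q'<q$ lies in $\mathcal Q$ by Theorem~\ref{main}(a). So the order is $\sup\mathcal Q$. The last assertion follows from the Tarski--Seidenberg theorem.
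\end{proof}

\subsection{Profiles and Lower Bounds}\label{low}

Unless real functions are mentioned, matrices in this subsection and the next lie in $\mathbb S$ and have entries in $K$.

For $\Lambda\ge0$ and $U\succeq0$, a \emph{$(\Lambda,U)$-profile} is a pair $Y,D\succeq0$ such that
\[
\bigl(Y,\ \dot Y+\Lambda(Y-U)+D\bigr)\in\G .
\]
We call $D$ its \emph{slack}. A profile with $\Lambda=0$ is \emph{stationary} and describes behavior that can be sustained forever. A profile with $\Lambda>0$ describes a final maneuver of duration about $1/\Lambda$ that starts from $U$.

Let $\RR$ be the smallest set that contains $0$, is closed under sums, and contains $Y$ whenever $(Y,D)$ is a $(\Lambda,U)$-profile with $U\in\RR$. Put
\[
\rho_C=\sup_{Y\in\RR}\deg\langle C,Y\rangle .
\]
We shall show that $\rho_C=\omega_C(\gamma)$. The next lemma is proved in Appendix~\ref{appC}.

\begin{lem}\label{real}
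Let $\gamma=0$ and let $t_0$ be large. Suppose that $Z$ is $C^1$ on $[t_0,T]$ and $(Z,\dot Z)\in\G_t$ throughout. Then there are a $C^\infty$ function $f\in\mathcal S_\mu$ on $\mathbb R^{m+3}$ and a solution with $\Xi(t_0)\preceq Z(t_0)+I$ and $\Xi(T)\succeq Z(T)$.
\end{lem}

\begin{prop}\label{lower}
The conclusion of Theorem~\ref{main}(b) holds for every $k<\rho_C$.
\end{prop}
\begin{proof}
Choose a rational $k'>k$ and $Y_*\in\RR$ with $\langle C,Y_*\rangle\ge t^{k'}$. The matrix $Y_*$ arises from $0$ through finitely many sums and profiles. These relations and the inequality form a differential system. By Theorem~\ref{adh}(a), we may replace all series involved by real $C^1$ functions that satisfy it on $[t_0,\infty)$, for any large $t_0$.

To each matrix $Y$ in this derivation we attach a function $Z_Y(t,T)$, $t_0\le t\le T$. Put $Z_0=0$ and $Z_{Y+Y'}=Z_Y+Z_{Y'}$. For a $(\Lambda,U)$-profile, put $w(t)=\exp(-\int_t^T\Lambda)$ and
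\[
Z_Y(t,T)=w(t)Y(t)+\int_t^T\Lambda(s)w(s)Z_U(t,s)\,\mathrm ds .
\]
Then $Z_Y(T,T)=Y(T)$, and
\[
\partial_tZ_Y=w\bigl(\dot Y+\Lambda(Y-U)\bigr)+\int_t^T\Lambda(s)w(s)\,\partial_tZ_U(t,s)\,\mathrm ds .
\]
By induction, $(Z_Y,\partial_tZ_Y)\in\G_t$. Since $w(t_0)+\int_{t_0}^T\Lambda w=1$, induction also shows that $Z_Y(t_0,T)$ is bounded in $T$.

The curve $\e^{-\gamma}Z_{Y_*}(\cdot,T)$ satisfies the hypothesis of Lemma~\ref{real}. Rescaling the resulting solution gives $\wc_C(t_0,T)\ge c\,\e^{-\gamma(T)}T^{k'}$, with $c>0$ independent of $T$.
\end{proof}

\subsection{Upper Bounds}\label{up}

We first convert a bound on all profiles into a Lyapunov inequality. The proof uses two general facts about convex differential inequalities, Lemmas~\ref{closed} and~\ref{dual} in Appendix~\ref{appA}.

\begin{lem}\label{onescale}
Let $N_1,N_2\succ0$ and $\ell(Y,D)=\langle N_1,Y\rangle+\langle N_2,D\rangle$. Suppose that $\deg\ell<0$ on all $(\Lambda,U)$-profiles. Then, for every real $\eta>0$, there are $H$ and $M\in\mathbb R$ such that
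\[
\D H\preceq\Lambda H-t^{-1-\eta}N_1,\qquad H\succeq t^{-1-\eta}N_2,\qquad\langle H,\Lambda U+t^{-M}I\rangle\le t^{-1}.
\]
\end{lem}
\begin{proof}
Put $J=\Lambda U+t^{-M}I$. Call $Y,D\succeq0$ a \emph{perturbed pair} if $(Y,\dot Y+\Lambda Y+D-J)\in\G$.

We claim that, for some $M$, all perturbed pairs have $\deg\ell\le0$. Multiplication by $\theta\in K$ with $0<\theta\le1$ and $\dot\theta\le0$ preserves perturbed pairs. So, if the claim failed, every $M$ would admit a perturbed pair with $1\le\ell\le2$. These pairs form a bounded set. For a suitable $c$, the points $(Y,\dot Y+\Lambda Y+D,D)$ therefore approach the closed bounded convex set
\[
\{(Y,W,D):(Y,W-\Lambda U)\in\G,\ D\succeq0,\ 1\le\ell(Y,D)\le2,\ \|W\|\le t^c\}
\]
as $M\to\infty$. Lemma~\ref{closed} then gives a profile with $\ell\ge1$, a contradiction.

Fix such an $M$. Apply Lemma~\ref{dual}, with $\sigma<\eta$, to the affine map
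\[
(Y,D)\mapsto\bigl((Y,\dot Y+\Lambda Y+D-J),\,Y,\,D\bigr)
\]
and the cone $\G\times\{Y\succeq0\}\times\{D\succeq0\}$. For large $a$, the image of $Y=D=t^{-a}I$ is an interior point, as one sees with $y=2t^{-a}e_1$ and $\nu=5t^{-a}$.

Write the dual vector as $((R,-H),Q,H')$. The adjoint equation says that $H'=H$ and $R=\Lambda H-\dot H-Q$. Hence its nonnegativity on $\G$ means $\D H\preceq\Lambda H-Q$.

By the claim, the point $(0,Y,0)$ with $Y\succeq0$ has size at least $\deg\langle N_1,Y\rangle$ in the sense of Lemma~\ref{dual}. Thus $\langle Q,Y\rangle\ge0$ has degree at least $\deg\langle N_1,Y\rangle-1-\sigma$, and $Q\succeq t^{-1-\eta}N_1$. In the same way $H\succeq t^{-1-\eta}N_2$. Finally, $(0,J)$ is a perturbed pair with image $(0,0,J)$, so $\deg\langle H,J\rangle\le-1-\sigma$.
\end{proof}

Let $E\subseteq K^{m+1}$ be the sum of the ranges of the elements of $\RR$, and let $\Pi\in\mathbb S$ be the orthogonal projection onto $E^\perp$. The following lemma is proved in Appendix~\ref{appB}.

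\begin{lem}\label{struct}\leavevmode
\begin{enumerate}
\item[(a)] If $\mu>0$ and $\RR$ is unbounded, then $\rho_{C_f}=\infty$.
\item[(b)] Slacks of stationary profiles have range in $E$. If $\RR$ is bounded, so is the set of $(\Lambda,U)$-profiles for fixed $\Lambda$ and $U\in\RR$.
\item[(c)] Let $U\in\RR$ have range $E$, and let $N\succ0$. There is $c$ with the following property. If $\Lambda\ge t^c$, $H\succeq0$, $\langle H,U\rangle\le1$ and $\D H\preceq\Lambda(2H-N)$, then $H\succeq N/3$ on $E$.
\end{enumerate}
\end{lem}

The next proof builds one Lyapunov inequality for each time scale and then compresses them into a short chain. The passage from bounds at each scale to a pointwise bound is modeled on the Kreiss matrix theorem~\cite{Kre}.

\begin{prop}\label{upper}
If $\RR$ is bounded and $k>\rho_C$, then a chain of length $m+2$ for $(C,\gamma,k)$ exists over $K$.
\end{prop}
\begin{proof}
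Fix a real $k'\in(\rho_C,k)$ and a small $\eta\in(0,1)$.

\emph{Step 1: a norm adapted to $\RR$.} Choose $U\in\RR$ such that $\deg\det(U+\Pi)$ is within $\eta$ of its supremum over $\RR$, which is finite. Then $U$ has range $E$. Put $N=t^{-3\eta}(U+\Pi)^{-1}$. For $Y\in\RR$,
\[
\det(U+Y+\Pi)\ge\det(U+\Pi)\bigl(1+\langle(U+\Pi)^{-1},Y\rangle\bigr),
\]
so $\deg\langle N,Y\rangle\le-2\eta$. We also note that, for $H\succeq0$,
\begin{equation}\label{inv}
\langle H,U+t^{-M}\Pi\rangle\le1\quad\Longrightarrow\quad H\preceq(U+t^{-M}\Pi)^{-1}\preceq t^{3\eta}N+t^M\Pi .
\end{equation}

\emph{Step 2: one inequality per time scale.} Let $L_i=t^{i\eta-1}$. For $i\ge1$, apply Lemma~\ref{onescale} with $\Lambda=L_i$, $N_1=t^\eta N$ and $N_2=t^{-c}I$. By Lemma~\ref{struct}(b), its hypothesis holds for large $c$. Multiplying the result by $t^{i\eta}$ gives $H_i\succeq0$ and $M_i$ with
\[
\D H_i\preceq L_i(2H_i-N),\qquad\langle H_i,U+t^{-M_i}\Pi\rangle\le1 .
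\]
By Lemma~\ref{struct}(c), $H_{i_0}\succeq N/3$ on $E$ for some $i_0\ge1$. Now take $M\ge M_1,\dots,M_{i_0}$ so large that
\[
H_{i_0}+t^M\Pi\succeq N/4,\qquad\langle C,U+t^{-M}\Pi\rangle\le t^{k'} .
\]
Apply Lemma~\ref{onescale} once more, with $\Lambda=0$, $N_1=t^\eta N$ and $N_2=t^{-c}I+t^{M+2}\Pi$. This is allowed because stationary slacks are bounded and have range in $E$. We obtain $H_0\succeq t^M\Pi$ with $\D H_0\preceq-L_0N$. In view of \eqref{inv},
\begin{equation}\label{bounds}
H_i\preceq t^{3\eta}N+H_0\quad(0\le i\le i_0),\qquad N/4\preceq H_{i_0}+H_0,\qquad C\preceq t^{k'}(t^{3\eta}N+H_0).
\end{equation}

\emph{Step 3: building the chain.} Put $\kappa=4(m+1)\eta$ and start with $P_1=G=H_0$ and $\Lambda_1=0$. Suppose that $P_1,\dots,P_j$ have been chosen, with sum $\Sigma$. We maintain that $G$ is the sum of $H_0$ and $j-1$ of the $H_i$, and that
\[
G\preceq t^a\Sigma,\qquad a=(j-1)(\kappa+6\eta).
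\]
If $H_i\preceq t^\kappa G+N/8$ for all $i\le i_0$, we stop. Otherwise let $i\ge1$ be the first index for which this fails, and put $V=t^{-5\eta}H_i+H_{i-1}$. By \eqref{bounds} and the minimality of $i$,
\begin{align*}
\D V&\preceq L_{i-1}\bigl(2t^{-\eta}N+2t^{-4\eta}G+2t^\kappa G-\tfrac34N\bigr)\preceq L_{i-1}\bigl(3t^\kappa G-\tfrac12N\bigr),\\
V&\preceq2t^\kappa G+\tfrac12N .
\end{align*}
Hence $\D V\preceq L_{i-1}(5t^\kappa G-V)$. The matrix $P_{j+1}=\frac15t^{-a-\kappa}V$ therefore satisfies
\[
\D P_{j+1}\preceq L_{i-1}(\Sigma-P_{j+1}).
\]
Replace $G$ by $G+H_i$. Since $H_i\preceq5t^{a+\kappa+5\eta}P_{j+1}$, the maintained bound holds for $j+1$.

\emph{Step 4: the length.} In each step $H_i\not\preceq t^\kappa(G+t^{-\kappa}N/8)$. Thus the step multiplies $\det(G+t^{-\kappa}N/8)$ by at least $t^\kappa$. On the other hand, after $j$ steps \eqref{bounds} gives
\[
G+t^{-\kappa}N/8\preceq8(j+1)\,t^{\kappa+3\eta}\bigl(H_0+t^{-\kappa}N/8\bigr).
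\]
Comparing degrees of determinants yields $j\kappa\le(m+1)(\kappa+3\eta)<(m+2)\kappa$. So the process stops after at most $m+1$ steps.

At that point \eqref{bounds} gives $N\preceq16t^\kappa G$, and hence $C\preceq17\,t^{k'+3\eta+\kappa+a}\Sigma$. For small $\eta$, this implies $C\preceq t^k\Sigma$. A shorter chain can be padded with zeros.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{lower} gives $\rho_C\le\omega_C(\gamma)$. Suppose that $\RR$ is bounded. By Proposition~\ref{upper} and Theorem~\ref{adh}(a), chains exist in a Hardy field for all rational $k>\rho_C$, and hence for all real $k>\rho_C$. Lemma~\ref{sound} gives $\omega_C(\gamma)=\rho_C$, and both assertions follow.

Suppose that $\RR$ is unbounded. Then $\rho_I=\infty$, which excludes (iii). In cases (i) and (ii), we have $\rho_C=\infty$, using Lemma~\ref{struct}(a) for (i). So (a) is vacuous and (b) is Proposition~\ref{lower}.
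\end{proof}

\subsection{Continuous Dynamical System $\ddot x+\frac rt\dot x+\frac bt\nabla^2f\,\dot x+\nabla f=0$}

In this example, both certificates can be written down by hand. It shows that irrational exponents occur.

\begin{thm}\label{example}
Let $r,b,\mu>0$ and $\beta=\mu b$. Then $\omega_{C_f}(0)=-k_*$, where
\[
k_*=\min_{s\ge1}\frac{2s(r+\beta s)}{3s-1}=
\begin{cases}\frac29\bigl(\sqrt\beta+\sqrt{\beta+3r}\bigr)^2,&\beta\le r,\\ r+\beta,&\beta\ge r.\end{cases}
\]
\end{thm}
\begin{proof}
The second equality is elementary. After rescaling $t$ and $f$, we may assume $\mu=1$ and $b=\beta$. With $u=\dot x+\frac\beta t\nabla f=\xi_2-\frac rtx$ and $w=1+\beta(1-r)t^{-2}$, the system is
\[
\dot x=u-\tfrac\beta t\nabla f,\qquad\dot u=-\tfrac rtu-w\nabla f .
\]

Let $0<k<k_*$ and $\mathcal E=t^k\bigl(f+\frac{\|u\|^2}{2w}+\frac pt\langle x,u\rangle\bigr)$. For large $t$, we have $\mathcal E\ge\frac12t^kf$. Using $f\le\langle\nabla f,x\rangle-\frac12\|x\|^2$, we find
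\begin{align*}
t^{1-k}\dot{\mathcal E}\le{}&\bigl(\tfrac k2+p-r\bigr)\|u\|^2+\Bigl[(k-p)\langle\nabla f,x\rangle-\tfrac k2\|x\|^2-\beta\|\nabla f\|^2\Bigr]\\
&+\mathrm O(t^{-1})\bigl(\|x\|^2+\|u\|^2+\|\nabla f\|^2\bigr).
\end{align*}
Take $p=r-\frac k2$ and write $\langle\nabla f,x\rangle=s\|x\|^2$, so that $s\ge1$. The bracket is at most $\bigl(\frac k2(3s-1)-s(r+\beta s)\bigr)\|x\|^2$. It is thus negative at all nonzero points of the closed cone $\langle\nabla f,x\rangle\ge\|x\|^2$. By compactness, a slightly smaller $p$ gives $\dot{\mathcal E}\le0$ for large $t$.

Now let $k>k_*$, and choose $s=1+\lambda\ge1$ with $k(3s-1)>2s(r+\beta s)$. In the coordinates $(x,u)$, put
\[
X=t^{-k}\begin{pmatrix}1&c_1/t\\c_1/t&s\end{pmatrix},\qquad y=t^{-k}\begin{pmatrix}\lambda\\c_2/t\end{pmatrix},\qquad F=y_1,\qquad\nu=y^{\mathsf T}X^{-1}y .
\]
For $W=\dot Z$, the slack in \eqref{cone} is $t^{-k-1}\bigl(\diag(d_1,d_2,d_3)+\mathrm O(t^{-1})\bigr)$, where
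\[
d_1=2c_1-2\beta s+k,\qquad d_2=(k-2r)s-2c_1-2c_2,\qquad d_3=c_2+\lambda(k-\beta s).
\]
Since $d_1+d_2+2d_3=k(3s-1)-2s(r+\beta s)>0$, suitable $c_1,c_2$ make all three positive. This is a stationary profile with $\deg\langle C_f,Z\rangle=-k$, and Proposition~\ref{lower} applies.
\end{proof}

As $b\to0$, the exponent tends to the value $2r/3$ of~\cite{SBC}. The upper bound holds in particular for all $\mu$-strongly convex functions.

\section{Conclusion}\label{s6}

For the systems \eqref{ode} satisfying \eqref{sign}, the search for Lyapunov functions can be made both complete and terminating. On strongly star-convex functions, no proof of any kind improves on a chain of $m+2$ quadratic Lyapunov functions by a power of $t$. For second-order equations, four functions suffice.

The results have the following limits. Lower bounds are proved in $\mathcal S_\mu$, and the worst function may depend on the horizon. For convex functions the computed rate is valid, but it may be improvable through inequalities that do not involve $x_*$, such as the Hessian bounds used in~\cite{TT}. Logarithmic factors are not determined. Equations whose highest derivative carries the Hessian, such as the Newton flow, are not covered. Finally, Algorithm~\ref{algo} relies on general quantifier elimination and is not practical as it stands. An efficient version and a discrete-time counterpart remain to be found.

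\appendix

\section{Convex Differential Inequalities over Hahn Series}\label{appA}

In this appendix, $\LL:K^p\to K^q$ is a matrix of linear differential operators with coefficients in $K$, and $\LL^*$ is its formal adjoint.

\begin{lem}[Linear systems]\label{lin}\leavevmode
\begin{enumerate}
\item[(a)] There is $\theta>0$ such that, for all but finitely many real $\sigma$, some subspace $S_\sigma\subseteq\mathbb R^q$ has the following properties. Each $u\in S_\sigma$ admits $y$ with $\deg(t^{-\sigma}\LL y-u)\le-\theta$. Each $\zeta\in S_\sigma^\perp$ admits $z$ with $\LL^*z=0$ and $\deg(t^{1+\sigma}z-\zeta)<0$.
\item[(b)] If $\LL y_M\to b$, then there are $y_M'\to0$ with $\LL(y_M+y_M')=b$ for large $M$.
\end{enumerate}
\end{lem}
\begin{proof}
Write operators as polynomials in $\delta=t\,\mathrm d/\mathrm dt$, and define their degree as the largest degree of a coefficient. Since $\delta t^a=t^a(\delta+a)$, degrees add under composition. The Euclidean ring $K[\delta]$ has a skew field of fractions, to which the degree extends. An operator $\mathcal T$ of degree at most $0$ equals a real polynomial $\bar{\mathcal T}(\delta)$ plus an operator of negative degree.

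Perform column elimination on $\LL$ over the skew field, always choosing a pivot of largest degree in its column. After a permutation of rows, the column space has a basis $\binom{I}{\mathcal T}$ with $\deg\mathcal T\le0$. Clearing denominators gives scalar operators $\mathsf a,\mathsf b$ of degree $0$ and matrices $\mathcal U,\mathcal M,\mathcal N$ over $K[\delta]$ with
\[
\mathcal M=\LL\,\mathcal U=\binom{I}{\mathcal T}\mathsf a,\qquad\mathcal N=\mathsf b\,(-\mathcal T,\ I),\qquad\mathcal N\LL=0 .
\]
Here $\mathcal M$ and $\mathcal N$ have degree at most $0$, and $\bar{\mathcal N}\bar{\mathcal M}=0$.

(a) Suppose that $\bar{\mathsf a}(\sigma)\bar{\mathsf b}(\sigma)\ne0$, and let $S_\sigma$ be the range of $\bar{\mathcal M}(\sigma)$. By counting ranks, $S_\sigma^\perp$ is the range of $\bar{\mathcal N}(\sigma)^{\mathsf T}$. Choose $\theta>0$ with $\deg(\mathcal M-\bar{\mathcal M})\le-\theta$. For $u=\bar{\mathcal M}(\sigma)v$, take $y=\mathcal U(t^\sigma v)$. For $\zeta=\bar{\mathcal N}(\sigma)^{\mathsf T}w$, take $z=\mathcal N^*(t^{-1-\sigma}w)$ and use $\delta^*=-\delta-1$.

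(b) Let $a$ be smaller than all real roots of $\bar{\mathsf a}\bar{\mathsf b}$. On series of degree at most $a$, the operators $\bar{\mathsf a}(\delta)$ and $\bar{\mathsf b}(\delta)$ can be inverted term by term. By Neumann series, $\mathsf a$ and $\mathsf b$ are degree-preserving bijections there.

The residual $r=b-\LL y_M=(r_1,r_2)$ satisfies $\mathcal Nr=0$, because $\mathcal Nb=\lim\mathcal N\LL y_M=0$. For large $M$, put $v=\mathsf a^{-1}r_1$. Then $r-\mathcal Mv=(0,r')$ with $\mathsf br'=0$ and $\deg r'\le a$, so $r'=0$. Take $y_M'=\mathcal Uv$.
\end{proof}

\begin{lem}[Closedness]\label{closed}
Let $\mathcal B\subseteq K^q$ be closed, bounded, convex and semialgebraic. If the distance from $\LL y_M$ to $\mathcal B$ tends to $0$, then $\LL y\in\mathcal B$ for some $y$.
\end{lem}
\begin{proof}
Let $\mathcal B_M$ be the set of points of $\mathcal B$ within $t^{-M}$ of a point of $\LL K^p$. These sets are nonempty, decreasing and closed under real convex combinations. Let $d\ge0$ be maximal such that, for some $c$, every $\mathcal B_M$ contains the vertices of a $d$-simplex $\Delta_M$ of volume at least $t^{-c}$.

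By maximality, the distances from points of $\mathcal B_M$ to the affine hull of $\Delta_M$ tend to $0$ uniformly. The simplices are bounded and uniformly nondegenerate. Hence the orthogonal projections onto their hulls form a Cauchy sequence. Its limit is the projection onto a $d$-dimensional affine space $\mathcal H=\{v:\pi v=b\}$, where $\pi$ is a matrix over $K$.

The vertices of $\Delta_M$ approach $\mathcal H$. A continuous semialgebraic function attains its minimum on a closed bounded semialgebraic set. Apply this to the distance to $\mathcal H$, first on $\mathcal B$ and then on $\mathcal B$ minus a neighborhood of $\mathcal B\cap\mathcal H$. It follows that $\mathcal B\cap\mathcal H$ is nonempty and that the vertices approach it.

For large $M$, therefore, $\mathcal B$ contains a ball of $\mathcal H$ of fixed radius whose center $v_M$ approaches the barycenter of $\Delta_M$. That barycenter lies in $\mathcal B_M$, so $\LL\tilde y_M-v_M\to0$ for suitable $\tilde y_M$. Lemma~\ref{lin}(b), applied to $\pi\LL$, gives $y_M'\to0$ with $\LL(\tilde y_M+y_M')\in\mathcal H$. For large $M$, this point lies in the ball.
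\end{proof}

The last lemma replaces Farkas' lemma. As in rescaling methods for linear feasibility~\cite{Chu}, we measure vectors against the feasible set itself.

\begin{lem}[Duality]\label{dual}
Let $\mathcal C\subseteq K^q$ be a convex semialgebraic cone, and let $b\in K^q$. Suppose that $\mathcal F=(\LL K^p+b)\cap\mathcal C$ contains an interior point of $\mathcal C$. Define the \emph{size} of $v\in K^q$ by
\[
|v|=\inf\{a\in\mathbb R:\ t^av_0\pm v\in\mathcal C\text{ for some }v_0\in\mathcal F\}\in[-\infty,\infty).
\]
For every sufficiently small $\sigma>0$, there is $z$ with $\LL^*z=0$ such that
\[
\langle z,v\rangle\ge0\quad\text{and}\quad\deg\langle z,v\rangle=|v|-1-\sigma\qquad(v\in\mathcal C).
\]
\end{lem}
\begin{proof}
We have $|cv|=\deg c+|v|$, and $|v|\le0$ on $\mathcal F$. Since $\mathcal F$ is closed under midpoints, $|v+v'|\le\max\{|v|,|v'|\}$. Finite-dimensional normed spaces over a spherically complete field have orthogonal bases \cite[Section 2.4.4]{BGR}. After factoring out the vectors of size $-\infty$, we thus obtain a linear surjection $\pi:K^q\to K^{q'}$ with $|v|=\deg\pi v$.

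Let $d(u)\in K$ be the distance from $u$ to the semialgebraic set $\pi\mathcal C$, and put
\[
\bar{\mathcal C}=\{u\in\mathbb R^{q'}:\deg d(u)<0\}.
\]
This is a real convex cone. It is closed because $d$ is $1$-Lipschitz. It contains no line because $|v|\le|v+v'|$ for $v,v'\in\mathcal C$.

The graph of $d$ is semialgebraic. So there are finitely many polynomials $\sum_ip_i(u)s^i$ such that, for each $u$, one of them is nonzero in $s$ and vanishes at $s=d(u)$. If $d(u)\ne0$, two of its nonzero terms have equal degree, and so $\deg d(u)=(\deg p_i(u)-\deg p_j(u))/(j-i)$ for some $i\ne j$. For real $u$, the values $p_i(u)$ lie in a finite-dimensional real subspace of $K$, where only finitely many degrees occur. Hence there is $\theta>0$ with $\deg d\le-\theta$ on $\bar{\mathcal C}$.

Apply Lemma~\ref{lin}(a) to $\pi\LL$, decreasing $\theta$ if necessary, and take a small $\sigma\in(0,\theta)$. We claim that $S_\sigma\cap\bar{\mathcal C}=\{0\}$. Otherwise there are $y$ and $v\in\mathcal C$ with $|v|=0$ and $|\LL y-t^\sigma v|\le\sigma-\theta<0$. By the definition of size, $v_0+\LL y-t^\sigma v\in\mathcal C$ for some $v_0\in\mathcal F$. Then $v_0+\LL y$ lies in $\mathcal F$ and has size $\sigma>0$, which is impossible.

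By separation in $\mathbb R^{q'}$, some $\zeta\in S_\sigma^\perp$ is strictly positive on $\bar{\mathcal C}\setminus\{0\}$. Lemma~\ref{lin}(a) gives $z'$ with $(\pi\LL)^*z'=0$ and $\deg(t^{1+\sigma}z'-\zeta)<0$. Put $z=\pi^{\mathsf T}z'$. If $v\in\mathcal C$ has finite size, the leading coefficient of $\pi v$ lies in $\bar{\mathcal C}\setminus\{0\}$, and both assertions follow. If $|v|=-\infty$, then $\pi v=0$.
\end{proof}

\section{Proof of Lemma~\ref{struct}}\label{appB}

\subsection{An Energy Inequality}

There are $P_*=\diag(P,1)\succ0$ and $c$ such that
\begin{equation}\label{energy}
\langle P_*,W\rangle\le t^c\tr Z_X-Z_F\qquad\text{on }\G .
\end{equation}
To see this, put $v=A^{\mathsf T}e_1+(1+|\dot\gamma|)e_1$. By \eqref{cone}, it suffices to bound $(2PB+v)^{\mathsf T}y+B_1\nu$ by a multiple of $\tr X$. If $B_1<0$, take $P=I$ and use $\|y\|^2\le\nu\tr X$. If $B_1=0$, then $v^{\mathsf T}B=B_2<0$, so some $P\succ0$ satisfies $2PB=-v$.

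\subsection{Resolvents of Quadratic Objectives}

For symmetric $m\times m$ matrices over $K$, put $\mathcal A_\lambda X=\dot\gamma X+A_\lambda X+XA_\lambda^{\mathsf T}-\dot X$. Fix a power $h$ of $t$ such that $h$, $h\dot\gamma$, $hA_0$ and $hA_1$ have negative degree. For $\lambda\in\{0,1\}$, the operator $R_\lambda=(1-h\mathcal A_\lambda)^{-1}$ exists as a Neumann series and preserves degrees. Let $S\succeq0$ and $X=R_\lambda S$.

\emph{(R1) $X\succeq0$.} If $X'v=0$, differentiation gives $v^{\mathsf T}(\mathcal A_\lambda X')v=0$. Suppose that the least eigenvalue of $X$ is $-\varepsilon<0$, with unit eigenvector $v$. Taking $X'=X+\varepsilon I$ gives $v^{\mathsf T}Sv=-\varepsilon+hv^{\mathsf T}\mathcal A_\lambda(\varepsilon I)v<0$, a contradiction.

\emph{(R2) $\ker X\subseteq\ker S$, and $\ker X$ is invariant under $v\mapsto\dot v+A_\lambda^{\mathsf T}v$.} If $Xv=0$, then $v^{\mathsf T}Sv=0$, so $Sv=0$. Hence $0=(\mathcal A_\lambda X)v=X(\dot v+A_\lambda^{\mathsf T}v)$.

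\emph{(R3) $\deg X_{11}\ge\deg S-c$, with $c$ independent of $S$.} Let $S\ne0$ and $s=\deg S$. Suppose that $X_{11}$ and $X_{jj}$ have degree at most $s-a$, where $a\ge0$ and $j<m$. Then rows $1$ and $j$ of $X$ have degree at most $s-a/2$, and so does $S_{jj}$. Thus $\deg S_{j,j+1}\le s-a/4$. By \eqref{first}, $S_{j,j+1}$ equals $-hX_{j+1,j+1}$ plus terms from those two rows. Therefore $\deg X_{j+1,j+1}\le s-a/4-\deg h$. If $s-\deg X_{11}$ exceeded a suitable constant, induction would give $\deg X<s$, which is false.

\emph{(R4) Suppose that $\iota_\lambda S\preceq U\in\RR$, or that $\iota_\lambda S\preceq hD$ for a stationary profile $(Y,D)$. Then $\iota_\lambda X$ is dominated by an element of $\RR$.} Indeed, \eqref{quad} gives
\[
\bigl(\iota_\lambda X,\ \iota_\lambda\dot X+h^{-1}(\iota_\lambda X-\iota_\lambda S)\bigr)\in\G .
\]
In the first case, $\iota_\lambda X$ belongs to an $(h^{-1},U)$-profile. In the second, $Y+\iota_\lambda X$ belongs to a stationary profile.

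\subsection{Proof of the Three Assertions}

Write $E=E_X\oplus E_F$, where $E_X\subseteq K^m$ and $E_F$ is $0$ or $K$.

(a) Either the entries $U_F$ or the blocks $U_X$ of elements $U\in\RR$ are unbounded. The first case is immediate. In the second, apply (R3) and (R4) with $\lambda=0$ and $S=U_X$.

(b) Let $(Y,D)$ be stationary. By (R2) and (R4) with $\lambda=0$ and $S=hD_X$, the range of $D_X$ lies in $E_X$. If $Y_X=0$, then \eqref{energy} gives $Y_F+\dot Y_F+\langle P_*,D\rangle\le0$, so $Y=D=0$.

Suppose that $D_F>0$, so that $Y_X\ne0$. The pair $(Y/t,\ D/t+Y/t^2)$ is also stationary, so we may assume $D_X\ne0$. Apply (R3) and (R4) with $\lambda=1$ and a small positive multiple $S$ of $D_X$. This shows that $E_F=K$. Hence $D$ has range in $E$.

If $\RR$ is bounded, the matrices $Y$ of $(\Lambda,U)$-profiles are bounded, and \eqref{energy} then bounds their slacks.

(c) By (R2) and (R4), the range of $R_0U_X$ is $E_X$. So $E_X^\perp$ is invariant under $v\mapsto\dot v+A_0^{\mathsf T}v$. Consequently, $\mathcal A_0$ preserves the space of symmetric matrices with range in $E_X$. If $E_F=K$, the same argument with a small multiple of $U_X$ applies to $\mathcal A_1$, and hence to $\mathcal A_\lambda$ for every $\lambda\in K$.

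If $E_F=K$, we also have $(U_X)_{11}>0$. Otherwise (R3) would give $E_X=0$. Then all stationary profiles would vanish, as shown in (b). Since every $(\Lambda,0)$-profile gives a stationary one, this would force $\RR=\{0\}$.

We test the hypothesis on the matrices $Z=\iota_0(vv^{\mathsf T})$ with $v\in E_X$ and $v^{\mathsf T}N_Xv=1$. If $E_F=K$, we also use $Z=\iota_\lambda(U_X/t)$, with $\lambda$ chosen so that $Z_F=1/N_F$. Let $W$ be given by \eqref{quad}. The matrices $Z$ and $W-\dot Z$ have range in $E$ and form a bounded set. So they lie between $-t^{c'}U$ and $t^{c'}U$, with $c'$ independent of $H$ and $\Lambda$. Therefore
\[
\Lambda\langle2H-N,Z\rangle\ge\frac{\mathrm d}{\mathrm dt}\langle H,Z\rangle+\langle H,W-\dot Z\rangle\ge-2t^{c'} .
\]
For $\Lambda\ge t^{c'+1}$, this gives $\langle H,Z\rangle\ge\frac12-t^{-1}$. The first family of tests yields $H_X\succeq N_X/3$ on $E_X$. The last test yields $H_F\ge N_F/3$, because $\langle H_X,U_X/t\rangle\le t^{-1}$. \qed

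\section{Proof of Lemma~\ref{real}}\label{appC}

Take $t_0$ so large that the coefficients are smooth and \eqref{sign} holds on $[t_0,\infty)$.

\emph{Step 1: strict inequalities.} Let $X_b$ solve $\dot X_b=A_1X_b+X_bA_1^{\mathsf T}$ with $X_b(t_0)=I$. The curve $\varepsilon\e^{-t}\iota_1X_b$ satisfies all inequalities of \eqref{cone} strictly, with $y$ as in \eqref{quad} and a slightly larger $\nu$. Add this curve to $Z$, with $\varepsilon$ small. At each time, the sum satisfies \eqref{cone} strictly for some $y,\nu$. These conditions are open and convex, so a partition of unity gives smooth $y(t),\nu(t)$. By a $C^1$ approximation, we may also assume that $Z$ is smooth. Both required endpoint inequalities now hold strictly.

\emph{Step 2: removing the slack.} Let $D(s)\succ0$ be the slack in the last relation of \eqref{cone}. Write $D(s)=\iota_{\lambda(s)}D_X(s)$ with $\lambda(s)>0$. Let $X_s(t)$ solve
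\[
\dot X_s=A_{\lambda(s)}X_s+X_sA_{\lambda(s)}^{\mathsf T},\qquad X_s(s)=D_X(s).
\]
Add to $(Z,y,\nu)$ the integral
\[
\int_{t_0}^t\bigl(\iota_{\lambda(s)}X_s(t),\ \lambda(s)X_s(t)e_1,\ \lambda(s)^2X_s(t)_{11}\bigr)\,\mathrm ds .
\]
The last relation becomes an equality, and the others remain strict. The value $Z(t_0)$ is unchanged and $Z(T)$ increases.

\emph{Step 3: vectors.} For $\xi\in\mathbb R^{m\times(m+1)}$ of full rank, let $n(\xi)$ be the oriented unit normal to its rows. Solve $\dot\xi=A\xi+Bg$ with
\[
g=y^{\mathsf T}X^{-1}\xi+\bigl(\nu-y^{\mathsf T}X^{-1}y\bigr)^{1/2}n(\xi),\qquad\xi(t_0)\xi(t_0)^{\mathsf T}=X(t_0).
\]
Both $\xi\xi^{\mathsf T}$ and $X$ solve $\dot Y=\tilde AY+Y\tilde A^{\mathsf T}$ with $\tilde A=A+By^{\mathsf T}X^{-1}$. So they coincide, and $\xi$ exists on $[t_0,T]$. It follows that $\langle\xi_j,g\rangle=y_j$ and $\|g\|^2=\nu$. With $x=\xi_1$, we get
\begin{equation}\label{data}
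\dot F=\langle g,\dot x\rangle,\qquad0<F<\langle g,x\rangle .
\end{equation}

\emph{Step 4: separating the rays.} Append two coordinates $\tilde x=\varepsilon'(1,t)$ to $x$. Append to $g$ a function $\tilde g=\mathrm O(\varepsilon')$ such that \eqref{ode} holds with $\tilde x$ and $\mu\tilde x+\tilde g$ in place of $x$ and $\nabla f(x)$. This is a linear equation for $\tilde g$ with nonvanishing leading coefficient. Add $\int_{t_0}^t\langle\tilde g,\dot{\tilde x}\rangle$ to $F$. For small $\varepsilon'>0$, both \eqref{data} and the endpoint inequalities persist. The ratio of the last two coordinates is $t$. Hence $w(t)=x(t)/\varrho(t)$, where $\varrho=\|x\|$, is an embedded arc in the unit sphere of $\mathbb R^{m+3}$.

\emph{Step 5: the objective function.} Choose a smooth function $p>1$ on the sphere with $p(w(t))=\langle g,x\rangle/F$. Along the arc, prescribe the value and the spherical gradient of a function $\psi$ by
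\[
\psi=\log F-p\log\varrho,\qquad\nabla\psi=\frac{\varrho}{F}\bigl(g-\langle g,w\rangle w\bigr)-(\log\varrho)\nabla p .
\]
These data are compatible with differentiation along the arc, because \eqref{data} gives $\dot F/F=p\dot\varrho/\varrho+\varrho\langle g,\dot w\rangle/F$. Using a tubular neighborhood, extend them to a smooth $\psi$ on the sphere.

Let $\chi\ge0$ be smooth and non-decreasing, equal to $0$ near $0$ and to $1$ beyond $\frac12\min\varrho$. For $s\ge0$ and unit vectors $w$, define
\[
\phi(sw)=\chi(s)\,\e^{\psi(w)}s^{p(w)} .
\]
This function is $C^\infty$ and satisfies $0\le\phi\le s\,\partial_s\phi$. By construction, $\phi(x(t))=F(t)$ and $\nabla\phi(x(t))=g(t)$. Thus $f=\phi+\frac\mu2\|\cdot\|^2$ belongs to $\mathcal S_\mu$, and $x$ is the required solution. \qed

\end{document}
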